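# Scale-free Determinantal Point Processes: a uniqueness theorem and a lower bound on obligatory features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tremblay, Barthelmé, Usevich and Amblard used extended L-ensembles to build determinantal point processes (DPPs) from a power $\beta$ of the distance. These processes need no length-scale, but a large $\beta$ requires many obligatory features. We ask whether DPPs with real symmetric kernels offer any alternative.

Consider a rule that draws $m\ge3$ items from a finite metric space using some fixed-size DPP. Suppose that it gives every $m$-subset positive probability, ignores the unit of length, and is consistent under removal of items. If it is defined on a class of spaces rich enough for items to be cloned, we prove that it is a distance-based extended L-ensemble. On affinely independent Euclidean sets of all dimensions this leaves exactly $0\le\beta\le2$. On the class of all finite metric spaces it leaves only uniform sampling.

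In a fixed dimension $d$, we classify the continuous kernel pairs that allow arbitrarily large samples and are similarity invariant at every size. They have at least $\binom{d+\lfloor\beta/2\rfloor}{d}$ obligatory features, and this bound is attained.

## Introduction

A DPP selects a diverse subset $\mathcal X$ of a ground set $\Omega$, with diversity measured by a kernel. Most kernels come with a length-scale, so the sample changes if the data are expressed in other units.

Tremblay et al. [16] avoid this problem by bordering the kernel matrix. Let $r_{ij}$ be the distance between items $i$ and $j$, and let $\mathbf D^{(\beta)}=[r_{ij}^\beta]$, with zero diagonal. For Euclidean data and $0<\beta<2$, their "default" DPP of size $m$ is

$$\mathbf P(\mathcal X=X)\ \propto\ -\det\begin{pmatrix}-\mathbf D^{(\beta)}_X&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},\qquad |X|=m. \tag{1}$$

They observe numerically that repulsiveness grows with $\beta$. Beyond $\beta=2$, however, their border contains all monomials of degree at most $\beta/2$. Each of these *obligatory features* adds one to the minimum sample size.

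One may hope for other scale-free DPPs, with a smaller border or valid for more general distances. We give two results that limit this hope.

The first (theorem 2.3) concerns a single size $m\ge3$ and data of unrestricted dimension. Under positivity, scale invariance and consistency, eq. (1) is the only possibility on any *ample* class of metric spaces (definition 2.2). We assume no continuity, and the kernel may be chosen afresh for each ground set.

The second (theorem 4.2) concerns a single dimension and continuous kernels that serve for all sample sizes. There, similarity invariance forces a power of the distance, with a logarithmic factor for even powers. The border of [16] is then the smallest possible.

The closest earlier work is [2], which obtains scale-free DPPs as flat limits of radial kernels, without a converse. Our consistency requirement is a form of Luce's choice axiom [12]. Axiomatic treatments of clustering [9] and of diversity scores [6, 14] are similar in spirit, but do not characterise a DPP. For Gaussian fields, power-law covariances were derived from self-similarity by Matheron [13] and Dobrushin [5], and the spectral step of theorem 4.2 follows their method.

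Theorem 2.3 needs another method, because a fixed-size DPP does not determine its kernel, even up to signs and scale (see [7]). For instance, all the matrices $\mathbf I+c\mathbf 1\mathbf 1^\top$ with $c\geq0$ give uniform samples. We recover a kernel by replacing each item with many clones.

### Structure of the paper

Section 1 collects background. Section 2 states the uniqueness theorem and section 3 proves it. Section 4 treats a fixed dimension, and section 5 applies it to the variance of the sample size. Two technical lemmas are proved in the appendices.

## 1. Definitions and background

### 1.1. A determinant lemma

We write $\mathbf A_Y$ for a principal submatrix, with $\det\mathbf A_\varnothing=1$, and $\mathbf J=\mathbf 1\mathbf 1^\top$. Let $\Delta(\mathbf A)$ be the coefficient of $t$ in $\det(\mathbf A+t\mathbf J)$. The right-hand side of eq. (1) is $\Delta(-\mathbf D_X^{(\beta)})$.

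**Lemma 1.1.** *On $k\times k$ matrices, $\Delta$ is homogeneous of degree $k-1$ and is unchanged by adding $\mathbf 1\mathbf u^\top+\mathbf u\mathbf 1^\top$. Moreover $\Delta(\mathbf I)=k$ and $\Delta(\mathbf I+\mathbf A)=\sum_Y\Delta(\mathbf A_Y)$.*

*Proof.* The invariance follows from row and column operations on the bordered matrix. The rest follows from the definition and from $\det(\mathbf I+\mathbf M)=\sum_Y\det\mathbf M_Y$. ∎

### 1.2. Determinantal processes

A DPP on a finite set satisfies $\mathbf P(A\subseteq\mathcal X)=\det\mathbf K_A$, where $\mathbf K$ is real symmetric and $\mathbf 0\preceq\mathbf K\preceq\mathbf I$. Conditioning on $|\mathcal X|=m$ gives a fixed-size DPP.

A nonnegative pair $(\mathbf L;\mathbf V)$ consists of a matrix $\mathbf V$ with $p$ independent columns, and a symmetric $\mathbf L$ that is positive semi-definite on their orthogonal complement. Its weights are

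$$w(X)=(-1)^p\det\begin{pmatrix}\mathbf L_X&\mathbf V_{X,:}\\ \mathbf V_{X,:}^\top&\mathbf 0\end{pmatrix}.$$

The law proportional to $w$ is the extended L-ensemble $DPP(\mathbf L;\mathbf V)$, and $|DPP|_m(\mathbf L;\mathbf V)$ is its version of size $m$. Let $\mathbf\Pi$ be the orthogonal projector on the span of $\mathbf V$, and $\tilde{\mathbf L}=(\mathbf I-\mathbf\Pi)\mathbf L(\mathbf I-\mathbf\Pi)$.

**Theorem 1.2** ([16]).

1. *$DPP(\mathbf L;\mathbf V)$ is a DPP with marginal kernel $\mathbf\Pi+\tilde{\mathbf L}(\mathbf I+\tilde{\mathbf L})^{-1}$ and minimum size $p$. Every DPP has this form.*
2. *If $\mathbf V_{X,:}$ has rank less than $p$, then $w(X)=0$. Otherwise $w(X)$ is $\det(\mathbf V_{X,:}^\top\mathbf V_{X,:})$ times the determinant of the quadratic form $\mathbf L_X$ on $\ker\mathbf V_{X,:}^\top$, taken in an orthonormal basis.*
3. *$w(X)=\lim_{t\to\infty}t^{-p}\det(\tilde{\mathbf L}+t\mathbf V\mathbf V^\top)_X$.*

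**Lemma 1.3.** *The DPP laws on a finite set form a closed set. Every fixed-size DPP is a limit of fixed-size L-ensembles with positive definite $\mathbf L$.*

*Proof.* The law depends continuously on $\mathbf K$, which ranges over a compact set. For small $\eta>0$, the kernel $(1-2\eta)\mathbf K+\eta\mathbf I$ is that of an L-ensemble with positive definite $\mathbf L$. ∎

**Lemma 1.4** ([10, theorem 4.1]). *Two real positive semi-definite matrices with the same principal minors are conjugate by a diagonal matrix of signs.*

## 2. Scale-free sampling on metric spaces

### 2.1. Sampling rules

A *similarity* is a bijection that multiplies all distances by the same positive factor. Let $\mathcal C$ be a class of finite metric spaces, closed under similarities and under taking subspaces.

**Definition 2.1** (Scale-free rule). A *scale-free DPP rule of size $m$* assigns to each $\Omega\in\mathcal C$ with $|\Omega|\ge m$ a fixed-size DPP $\mathbf P_\Omega$ of size $m$, subject to:

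- *Positivity:* every $m$-subset has positive probability.
- *Scale invariance:* a similarity $\Omega\to\Omega'$ carries $\mathbf P_\Omega$ to $\mathbf P_{\Omega'}$.
- *Consistency:* if $\Omega'\subseteq\Omega$ and $|\Omega'|\ge m$, then $\mathbf P_\Omega$ conditioned on $\mathcal X\subseteq\Omega'$ is $\mathbf P_{\Omega'}$.

Consistency says that the odds between two subsets do not depend on the other items present. It holds whenever the kernel function is chosen before seeing the data.

### 2.2. Ample classes

Let $\varepsilon>0$ be smaller than every distance in $\Omega$. The *inflation* $\Omega[\varepsilon,N]$ replaces each item by $N$ clones. Clones of the same item are at distance $\varepsilon$, and clones of $i\ne j$ are at distance $r_{ij}$. We call $(\Omega,\varepsilon)$ *inflatable* if $\Omega[\varepsilon,N]\in\mathcal C$ for every $N$.

**Definition 2.2** (Ample class). Say that $\varepsilon$ is *admissible* for $\Omega$ if, for every $R$, one can add a point $z$ at distance at least $R$ from $\Omega$ so that $(\Omega\cup\{z\},\varepsilon)$ is inflatable. The class $\mathcal C$ is *ample* if it contains all finite ultrametric spaces and each of its members has an admissible $\varepsilon$.

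**Example.** The class of all finite metric spaces is ample, and so is the class of finite ultrametric spaces. In both cases every $\varepsilon$ below the minimum distance is admissible: place $z$ at the same large distance from all items.

**Example.** For $1\le q<\infty$, let $\mathcal C_q$ consist, up to isometry, of the finite subsets of $\ell_q$ in which each point has a *private* coordinate, nonzero at that point only. Every finite subset of $\ell_q$ is a limit of such spaces.

This class is ample. To clone a point, shrink its private coordinate from $a$ to $(|a|^q-\varepsilon^q/2)^{1/q}$, and give each clone a new private coordinate $2^{-1/q}\varepsilon$. The point $z$ goes on a new axis. If $r$ is an ultrametric, then $r^q$ is the path metric on the leaves of a tree with positive edge lengths, and one coordinate per edge embeds $r$ in $\mathcal C_q$.

The class $\mathcal C_2$ consists of the affinely independent Euclidean sets, in all dimensions. Indeed, the squared distances of such a set remain Euclidean after subtracting a small constant, which private coordinates restore.

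### 2.3. The uniqueness theorem

Let $B(\mathcal C)$ be the set of $\beta\ge0$ such that $(-\mathbf D^{(\beta)};\mathbf 1)$ is a nonnegative pair on every $\Omega\in\mathcal C$. These are the exponents of *negative type*. The value $\beta=0$ always qualifies: $\mathbf D^{(0)}=\mathbf J-\mathbf I$, and eq. (1) is then uniform sampling.

**Theorem 2.3.** *Let $\mathcal C$ be ample and $m\ge3$. The scale-free DPP rules of size $m$ on $\mathcal C$ are exactly*

$$\mathbf P_\Omega=|DPP|_m\big(-\mathbf D^{(\beta)};\mathbf 1\big),$$

*where $\beta\in B(\mathcal C)$ does not depend on $\Omega$.*

*Proof.* See section 3. ∎

**Corollary 2.4.** *For $m\ge3$, the scale-free DPP rules are given by eq. (1) with the following exponents.*

| Class | Exponents |
|---|---|
| Ultrametric spaces | $\beta\ge0$ |
| Affinely independent Euclidean sets | $0\le\beta\le2$ |
| $\mathcal C_q$ with $1\le q\le2$ | $0\le\beta\le q$ |
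| $\mathcal C_q$ with $2<q<\infty$ | $\beta=0$ only |
| All finite metric spaces | $\beta=0$ only |

*Proof.* Negative type is preserved under limits, so $\mathcal C_q$ has the same exponents as $\ell_q$. For $q\le2$, every $\beta\le q$ is of negative type [15], and the square $\{0,1\}^2$ excludes $\beta>q$. For $q>2$, no positive exponent is of negative type [11], which also settles the last row. Finally, every positive power of an ultrametric is an ultrametric, and so embeds in $\ell_1$. ∎

**Remark 2.5.** The determinantal assumption matters. The weights $\prod_{i<j\in X}r_{ij}$ are positive, scale invariant and consistent on every metric space.

## 3. Recovering a kernel from clones

### 3.1. Fixed-size DPPs with many clones

An $m$-subset of $\Omega\times\{1,\dots,N\}$ has a *count vector* $\mathbf n=(n_i)_{i\in\Omega}$, where $n_i$ is the number of clones of $i$ that it contains.

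**Lemma 3.1.** *Let $m\ge3$ and let $F$ be a positive function of count vectors. Suppose that for every $N\ge m$, the law proportional to $F$ on $m$-subsets of $\Omega\times\{1,\dots,N\}$ is a fixed-size DPP. Then there are $\sigma_i>0$, $\tau\ge0$, a vector $\mathbf a$ and a matrix $\mathbf C\succeq\mathbf 0$ such that*

$$F(\mathbf n)=\prod_i\sigma_i^{n_i}\sum_{Y\subseteq\Omega}G_Y\prod_{i\in Y}n_i,\qquad G_Y=\tau\det\mathbf C_Y+\mathbf a_Y^\top\operatorname{adj}(\mathbf C_Y)\,\mathbf a_Y. \tag{2}$$

*Proof.* See appendix A. ∎

Here $G_\varnothing=\tau$. If $\tau>0$, then $G_Y=\tau\det(\mathbf C+\mathbf a\mathbf a^\top/\tau)_Y$. If $\tau=0$, the $G_Y$ are the weights of $(\mathbf C;\mathbf a)$. Thus one obligatory feature suffices, however many were used to describe the original laws.

### 3.2. Consequences of symmetry

Fix a scale-free DPP rule of size $m\ge3$ on an ample class, and an inflatable $(\Omega,\varepsilon)$. Permuting the clones of an item is an isometry. Hence the law on $\Omega[\varepsilon,N]$ is proportional to a function $F(\mathbf n)$, which by consistency can be taken independent of $N$.

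The subspace formed by the clones of two items has an isometry that exchanges them. In particular, all *pure* subsets, made of $m$ clones of one item, are equally likely. We normalise $F$ to be $1$ on them.

The value of $F$ on one clone of $i$ and $m-1$ clones of $j$ then depends only on $s=r_{ij}/\varepsilon$. We write this value as $1+(m-1)g(s)$. This defines $g$ for all $s>1$, since inflations of two-point spaces are ultrametric.

**Lemma 3.2.** *For inflatable $(\Omega,\varepsilon)$, eq. (2) holds with all $\sigma_i=1$. The coefficients then satisfy*

$$G_{\{i\}}=\frac{1-\tau}m,\qquad G_{\{i,j\}}=g(r_{ij}/\varepsilon),\qquad \tau\,G_{\{i,j\}}\le\frac1{m^2}. \tag{3}$$

*If $|Y|\ge2$ and $\bar g$ is the largest $G_{\{i,j\}}$ over pairs in $Y$, then*

$$0\le G_Y\le\bar g\,(1+2m\bar g)^{|Y|-2}. \tag{4}$$

*Proof.* Fix $i\neq j$ and let $\omega=\sigma_i/\sigma_j$. On $k$ clones of $i$ and $m-k$ clones of $j$, eq. (2) gives $F=\sigma_j^m\omega^kf(k)$, where

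$$f(k)=\tau+kG_{\{i\}}+(m-k)G_{\{j\}}+k(m-k)G_{\{i,j\}}.$$

Exchanging $i$ and $j$ yields $f(0)=\omega^mf(m)$ and $f(1)=\omega^{m-2}f(m-1)$.

Suppose $\omega=e^u>1$. Both $f(1)$ and $f(m-1)$ contain the term $(m-1)G_{\{i,j\}}\ge0$. Their ratio exceeds $1$, so removing that term cannot decrease it:

$$\omega^{m-2}\le\frac{(m-1)f(0)+f(m)}{f(0)+(m-1)f(m)}=\frac{(m-1)\omega^m+1}{\omega^m+m-1}.$$

This rearranges to $\sinh((m-1)u)\le(m-1)\sinh u$, which is false for $m\ge3$. So the $\sigma_i$ are equal, and their $m$-th power can be absorbed in $\tau$ and $\mathbf a$.

The two equalities in (3) now follow from the normalisation of $F$ and the definition of $g$. Hadamard's inequality gives $\tau G_{\{i,j\}}\le G_{\{i\}}G_{\{j\}}\le m^{-2}$.

For (4), suppose first that $\tau>1/2$. Then $G_{\{i\}}/\tau\le1$, and Fischer's inequality gives $G_Y\le\bar g$. If $\tau\le1/2$, then $G_{\{i\}}\ge1/(2m)$. For $i\in Y$, Hadamard's inequality for the Schur complement of entry $i$ gives

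$$G_Y\le G_{\{i\}}\prod_{j\in Y\setminus\{i\}}\frac{G_{\{i,j\}}}{G_{\{i\}}}\le\bar g\,(2m\bar g)^{|Y|-2}.$$

The case $\tau=0$ of the first inequality follows by continuity. ∎

### 3.3. Proof of theorem 2.3

**The exponent.** For $s>1$, take $m$ items at mutual distance $s$, with $\varepsilon=1$. Let $H(s)$ be the value of $F$ on one clone of each item. Lemma 3.2 gives $g\geq 0$ and

$$1+g(s)\le H(s)\le1+2^m g(s)\,(1+2mg(s))^{m-2}. \tag{5}$$

For $s,t>1$, put an ultrametric on $\{1,\dots,m\}^3$. Two points are at distance $st$, $t$ or $1$ according as they first differ in coordinate 1, 2 or 3. Let $X_k$ be the $m$-subset obtained by varying coordinate $k$ of $(1,1,1)$. The subspace in which only two coordinates vary is similar to an inflation of the kind just considered. Therefore

$$\frac{\mathbf P(X_1)}{\mathbf P(X_2)}=H(s),\qquad\frac{\mathbf P(X_2)}{\mathbf P(X_3)}=H(t),\qquad\frac{\mathbf P(X_1)}{\mathbf P(X_3)}=H(st).$$

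So $H$ is multiplicative. As $H\ge1$, it is also nondecreasing, and hence $H(s)=s^h$ for some $h\ge0$.

If $h=0$, then $g\equiv0$ by (5). By (3) and (4), $F\equiv1$ on every inflation, so the rule is uniform sampling. From now on $h>0$, and (5) shows that $g(s)\to\infty$ as $s\to\infty$.

**The border.** Let $\Omega\in\mathcal C$ and let $\varepsilon$ be admissible. Apply lemma 3.2 to $\Omega\cup\{z\}$ and let $z$ recede. By (3),

$$\tau\le\frac1{m^2\,g(r_{iz}/\varepsilon)}\longrightarrow0.$$

The coefficients $(G_Y)_{Y\subseteq\Omega}$ are proportional to a DPP law on $\Omega$, and they stay bounded by (3) and (4). They represent the function $F$ of $(\Omega,\varepsilon)$, which by consistency does not depend on $z$. A subsequential limit therefore still represents $F$, and has $G_\varnothing=0$ and $G_{\{i\}}=1/m$. By lemma 1.3 it is proportional to a DPP law.

By theorem 1.2, this DPP has exactly one obligatory feature, whose entries have equal absolute values. After scaling and conjugating by signs, we obtain

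$$G_Y=\tfrac1m\Delta(\mathbf A_Y)$$

for a nonnegative pair $(\mathbf A;\mathbf 1)$. By lemma 1.1 we may take $\mathbf A$ with zero diagonal. Then (3) gives $A_{ij}=-\frac m2g(r_{ij}/\varepsilon)$.

**The kernel.** Identify $\Omega$ with a subspace of its inflation, using one clone per item. For $|X|=m$, consistency and lemma 1.1 give

$$\mathbf P_\Omega(X)\ \propto\ F(X)=\sum_{Y\subseteq X}G_Y=\tfrac1m\Delta\big((\mathbf I+\mathbf A-\mathbf J)_X\big). \tag{6}$$

The matrix $\mathbf I+\mathbf A-\mathbf J$ forms a nonnegative pair with $\mathbf 1$. It has zero diagonal and off-diagonal entries $-\phi(r_{ij}/\varepsilon)$, where $\phi=1+mg/2$.

Apply (6) to $m$ items at mutual distance $s$, for which $\varepsilon=1$ is admissible. This gives

$$s^h=H(s)=\tfrac1m\Delta\big(\phi(s)(\mathbf I-\mathbf J)\big)=\phi(s)^{m-1}.$$

So $\phi(s)=s^\beta$ with $\beta=h/(m-1)$. For every $\Omega$ we get $\mathbf I+\mathbf A-\mathbf J=-\varepsilon^{-\beta}\mathbf D^{(\beta)}$. Hence $\beta\in B(\mathcal C)$, and (6) is eq. (1).

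**The converse.** Let $\beta\in B(\mathcal C)$, let $\varepsilon$ be admissible for $\Omega$, and let $\boldsymbol\alpha\perp\mathbf 1$. Spread each $\alpha_i$ evenly over $N$ clones, use negative type on $\Omega[\varepsilon,N]$, and let $N\to\infty$. We find

$$-\boldsymbol\alpha^\top\mathbf D^{(\beta)}\boldsymbol\alpha\ge\varepsilon^\beta\|\boldsymbol\alpha\|^2.$$

By theorem 1.2, eq. (1) is a fixed-size DPP with positive weights. It is consistent because each weight depends only on $X$, and scale invariant because $\Delta$ is homogeneous. ∎

## 4. Fixed dimension: a lower bound on obligatory features

By corollary 2.4, exponents above $2$ are unavailable to a rule that works in all Euclidean dimensions. We now fix the dimension.

A *kernel pair* on $\mathbb R^d$ consists of a continuous real symmetric kernel $L$ and a $p$-dimensional space $\mathcal V$ of continuous real functions. Let $\mathcal V^\perp$ be the space of finitely supported real measures that annihilate $\mathcal V$. We require

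$$\mathcal E(\alpha):=\sum_{x,y}\alpha_x\alpha_yL(x,y)\ge0\qquad\text{for all }\alpha\in\mathcal V^\perp.$$

With a fixed basis of $\mathcal V$, the weight $w(X)$ is defined for every finite $X\subset\mathbb R^d$. We call the pair *unbounded* if $w(X)>0$ for arbitrarily large $X$.

The pair is *invariant* under an affine bijection $T$ if, for every $m$, there is $c_m(T)>0$ such that $w(TX)=c_m(T)w(X)$ whenever $|X|=m$. Thus moving the ground set by $T$ changes none of the fixed-size laws.

**Lemma 4.1.** *Let an unbounded kernel pair be invariant under a group $\Gamma$ of affine maps containing all translations and positive dilations. Then:*

1. *$\mathcal V$ is a $\Gamma$-invariant space of polynomials, and $\mathcal E(T_*\alpha)=\chi(T)\mathcal E(\alpha)$ for a homomorphism $\chi:\Gamma\to(0,\infty)$.*
2. *With $\hat\alpha(\xi)=\sum_x\alpha_xe^{i\xi\cdot x}$, we have on $\mathcal V^\perp$*
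$$\mathcal E(\alpha)=\int_{\xi\ne0}|\hat\alpha|^2\,d\nu+\mathcal E_0(\alpha).$$
*The measure $\nu$ is nonzero and is finite outside each neighbourhood of $0$. The term $\mathcal E_0$ is a nonnegative quadratic form in finitely many moments of $\alpha$.*
3. *For linear $T\in\Gamma$, we have $\nu(A)=\chi(T)\,\nu(T^\top A)$ and $\mathcal E_0(T_*\alpha)=\chi(T)\mathcal E_0(\alpha)$.*

*Proof.* See appendix B. ∎

For $\beta>0$, let $\Phi_\beta(x)=(-1)^{\lfloor\beta/2\rfloor+1}\|x\|^\beta$, multiplied by $\log\|x\|$ when $\beta$ is an even integer. If $\alpha$ annihilates the polynomials of degree at most $\beta/2$, then [17, chapter 8]

$$\sum_{x,y}\alpha_x\alpha_y\Phi_\beta(x-y)=c_{d,\beta}\int|\hat\alpha(\xi)|^2\,\|\xi\|^{-d-\beta}\,d\xi,\qquad c_{d,\beta}>0. \tag{7}$$

**Theorem 4.2.** *An unbounded kernel pair $(L;\mathcal V)$ on $\mathbb R^d$ is invariant under all similarities if and only if, for some $\beta,\gamma>0$:*

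- *$\mathcal V$ is a similarity-invariant space of polynomials containing all those of degree at most $\beta/2$;*
- *$L$ and $\gamma\Phi_\beta(x-y)$ define the same quadratic form on $\mathcal V^\perp$, and hence the same weights.*

*In particular,*

$$p\ \ge\ \binom{d+\lfloor\beta/2\rfloor}{d}. \tag{8}$$

*Equality is attained for every $\beta>0$. When $\beta$ is not an even integer, it is attained only by the default DPPs of* [16].

*Proof.* Assume invariance and apply lemma 4.1. For the dilation by $\lambda$,

$$\nu(\|\xi\|>1)=\chi(\lambda)\,\nu(\|\xi\|>\lambda).$$

These quantities are finite, and they are positive since $\nu\ne0$. So $\chi(\lambda)$ is multiplicative, nondecreasing and unbounded, which gives $\chi(\lambda)=\lambda^\beta$ with $\beta>0$. Orthogonal maps preserve $\{\|\xi\|>1\}$, so they have $\chi=1$ and preserve $\nu$. It follows that $\nu$ is a multiple of $\|\xi\|^{-d-\beta}d\xi$.

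Let $\alpha\in\mathcal V^\perp$ be nonzero, and let $j$ be the lowest order of a nonzero moment of $\alpha$. Convergence of $\int|\hat\alpha|^2d\nu$ at the origin forces $2j>\beta$. Thus $\mathcal V^\perp$ annihilates every polynomial of degree at most $\beta/2$, and these polynomials lie in $\mathcal V$.

Dilating $\alpha$ by $\lambda\to0$ gives $\lambda^\beta\mathcal E_0(\alpha)=O(\lambda^{2j})$, so $\mathcal E_0=0$. Eq. (7) now identifies $\mathcal E$.

Conversely, for any $\mathcal V$ as in the statement, (7) is strictly positive for nonzero $\alpha\in\mathcal V^\perp$, so $(\gamma\Phi_\beta;\mathcal V)$ is an unbounded kernel pair. A similarity of ratio $\lambda$ multiplies (7) by $\lambda^\beta$ and acts on $\mathcal V$ by a change of basis. Invariance follows from theorem 1.2(2). ∎

In applications each coordinate may have its own unit. The next result shows that these units cannot all be removed while treating the coordinates alike.

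**Proposition 4.3.** *For $d\ge2$, no unbounded kernel pair is invariant under translations, coordinate permutations and separate positive rescalings of the coordinates.*

*Proof.* The map $T=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1)$ is conjugate to its inverse, so $\chi(T)=1$. For $r>0$, lemma 4.1 gives $\nu(|\xi_1|>r)=\nu(|\xi_1|>\lambda r)$, which tends to $0$ as $\lambda\to\infty$. The same holds for each coordinate. Hence $\nu=0$, a contradiction. ∎

## 5. Application: the price of repulsiveness

The exponent $\beta$ has a direct statistical meaning. Take a pair as in theorem 4.2 and a ball $U\subset\mathbb R^d$. Let $\tilde{\mathcal L}$ be the integral operator with kernel $\Phi_\beta$ on $L^2(U)$, compressed to the orthogonal complement of $\mathcal V$.

The continuous process $\mathcal X_\gamma$ on $U$ is the DPP with kernel $\Pi_{\mathcal V}+\gamma\tilde{\mathcal L}(I+\gamma\tilde{\mathcal L})^{-1}$. We compare the variance of its size with the mean. For a Poisson process the two are equal.

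**Corollary 5.1.** *For every unbounded, similarity-invariant kernel pair,*

$$\lim_{\gamma\to\infty}\frac{\operatorname{Var}|\mathcal X_\gamma|}{\mathbf E|\mathcal X_\gamma|}=\frac d{d+\beta}.$$

*Among such pairs, the least number of obligatory features that makes this limit at most $\theta\in(0,1)$ is exactly $\binom{d+k}{d}$, where $k=\lfloor d(1-\theta)/(2\theta)\rfloor$.*

*Proof.* Let $a=d/(d+\beta)$. Take a smooth positive spectral density equal to $\|\xi\|^{-d-\beta}$ outside the unit ball. By Widom's theorem [18], the associated convolution operator on $L^2(U)$ has $j$-th eigenvalue asymptotic to a positive multiple of $j^{-1/a}$.

A multiple of its kernel differs from $\Phi_\beta$ by a function whose Fourier transform has compact support. That function is smooth, so its operator has singular values decaying faster than any power. Neither this perturbation nor the finite-rank compression changes the asymptotics. The eigenvalues of $\tilde{\mathcal L}$ therefore satisfy $\lambda_j\sim cj^{-1/a}$.

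By [8], $|\mathcal X_\gamma|-p$ is a sum of independent Bernoulli variables with means $\gamma\lambda_j/(1+\gamma\lambda_j)$. Comparing sums with integrals, the ratio tends to

$$\frac{\int_0^\infty u^{-a}(1+u)^{-2}\,du}{\int_0^\infty u^{-a}(1+u)^{-1}\,du}=a.$$

Finally, $a\le\theta$ means $\beta\ge d(1-\theta)/\theta$, and we apply (8) with its equality case. ∎

**Example.** With at most $d$ obligatory features, the limiting ratio exceeds $d/(d+2)$. In dimension $20$, bringing it down to $1/2$ forces every sample to contain at least $\binom{30}{10}=30\,045\,015$ points.

## 6. To conclude

Under the assumptions of theorem 2.3, the distance-based ensembles of [16] are the only scale-free DPPs. Under those of theorem 4.2, their polynomial border cannot be reduced.

Symmetry of the kernel is essential to the second statement. On the line, take the one-sided kernel $L(x,y)=-\max(y-x,0)^\beta$. For $x_1<\dots<x_m$ the matrix $\mathbf L_X$ is strictly triangular, and $\Delta(\mathbf L_X)=\prod_i(x_{i+1}-x_i)^\beta$. These renewal weights (compare [3]) need one obligatory feature for every $\beta$. We do not know whether nonsymmetric kernels can beat (8) when $d\ge2$ and rotation invariance is required.

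## Appendix A. Proof of lemma 3.1

By lemma 1.3, for each $N$ there are linearly independent vectors $\mathbf v_x$, indexed by $x\in\Omega\times\{1,\dots,N\}$, and a constant $c_N>0$, such that the volume spanned by any $m$ of them satisfies

$$\operatorname{vol}(X)^2=c_NF(X)(1+\theta_X),\qquad|\theta_X|\le1/N. \tag{9}$$

Any two such volumes are within a factor $\kappa$ of each other, with $\kappa$ independent of $N$.

**Step 1: at most one direction dominates.** Choose $m$ of the vectors greedily, as in pivoted QR, each at maximal distance from the span of the previous ones. Let $\rho_1\ge\dots\ge\rho_m>0$ be these distances and $\mathbf e_1,\dots,\mathbf e_m$ the Gram–Schmidt directions. The greedy set has volume $\rho_1\cdots\rho_m$, and every vector can be written

$$\mathbf v_x=\sum_{l<m}\rho_l\,a_{x,l}\,\mathbf e_l+\mathbf y_x,\qquad|a_{x,l}|\le1,\quad\|\mathbf y_x\|\le\rho_m.$$

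Let $\delta=1/(2\kappa(2m)^m)$. For large $N$, the pigeonhole principle gives distinct $x_1,\dots,x_m$ whose coordinates $a_{x,l}$ agree to within $\delta$ for all $l<m$. Their volume is the norm of

$$\mathbf v_{x_1}\wedge(\mathbf v_{x_2}-\mathbf v_{x_1})\wedge\dots\wedge(\mathbf v_{x_m}-\mathbf v_{x_1}).$$

Expand each factor into its $m$ components, giving $m^m$ terms. A nonzero term uses each $\mathbf e_l$ at most once. If one of the differences contributes an $\mathbf e_l$, the term has norm at most $2^m\delta\rho_1\cdots\rho_m$. Otherwise its norm is at most

$$2^m\rho_1\rho_m^{m-1}\le2^m(\rho_m/\rho_2)\,\rho_1\cdots\rho_m.$$

Comparing with the greedy set gives $\kappa^{-1}\le(2m)^m(\delta+\rho_m/\rho_2)$. Hence $\rho_m\ge\delta\rho_2$.

**Step 2: bounded parameters.** Rescale the vectors so that $\rho_2=1$, and put $\tau=\rho_1^{-2}\le1$. Write $\mathbf v_x=\rho_1a_x\mathbf e_1+\mathbf b_x$ with $\mathbf b_x\perp\mathbf e_1$. Then $|a_x|\le1$ and $\|\mathbf b_x\|\le1$. If $\mathbf B$ is the Gram matrix of the $\mathbf b_x$, then

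$$\tau\operatorname{vol}(X)^2=\tau\det\mathbf B_X+\mathbf a_X^\top\operatorname{adj}(\mathbf B_X)\,\mathbf a_X. \tag{10}$$

For the greedy set this equals $(\rho_2\cdots\rho_m)^2\in[\delta^{2m},1]$. By (9), $\tau c_N$ stays in a compact subset of $(0,\infty)$.

**Step 3: making the clones identical.** We use Ramsey's theorem, as in the construction of spreading models [4]. Fix an integer $M$. Colour each pair $j<j'$ in $\{1,\dots,N\}$ by the numbers

$$a_{(i,j)},\qquad B_{(i,j),(i,j)},\qquad B_{(i,j),(i',j')}\qquad(i,i'\in\Omega),$$

rounded to multiples of $1/M$. The number of colours does not depend on $N$, so for large $N$ there is a monochromatic set of $M|\Omega|+1$ indices. Discard the last one. Give the first $M$ to the first item, the next $M$ to the second, and so on.

On the clones selected in this way, $a_x$, $B_{xx}$ and $B_{xy}$ (for $x\ne y$) depend only on the underlying items, up to an error $1/M$. Let $M\to\infty$ along a subsequence on which these values, $\tau$ and $\tau c_N$ converge. In the limit, for clones $x$ of $i$ and $y$ of $i'$,

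$$a_x=a_i,\qquad B_{xy}=C_{ii'}+\sigma_i\mathbb 1_{x=y}.$$

This matrix is positive semi-definite for any number of clones. Averaging over many clones gives $\mathbf C\succeq\mathbf 0$, and taking the difference of two clones gives $\sigma_i\ge0$.

The right-hand side of (10) now equals $cF(X)$ for some $c>0$. If $\sigma_i=0$, it would vanish on $m$ clones of $i$. Hence every $\sigma_i$ is positive.

**Step 4: the formula.** For $\tau>0$, Sylvester's determinant identity turns the right-hand side of (10) into

$$\tau\prod_i\sigma_i^{n_i}\,\det\Big(\mathbf I+\operatorname{diag}(n_i/\sigma_i)\,\big(\mathbf C+\mathbf a\mathbf a^\top/\tau\big)\Big).$$

Expand in principal minors. The resulting identity is polynomial in $\tau$, so it also holds at $\tau=0$. Replacing $C_{ii'}$ by $C_{ii'}/\sqrt{\sigma_i\sigma_{i'}}$, $a_i$ by $a_i/\sqrt{c\sigma_i}$ and $\tau$ by $\tau/c$ gives (2). ∎

## Appendix B. Proof of lemma 4.1

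**Step 1: the constants $c_m$ are geometric.** Theorem 1.2(3) and Koteljanskii's inequality give

$$w(S)\,w(S\cup\{x,y\})\le w(S\cup\{x\})\,w(S\cup\{y\}).$$

By unboundedness and theorem 1.2(2), for each $m\ge p$ the left-hand side is positive for some $S$ of size $m$ and distinct $x,y\notin S$. Applying $T^k$ shows that $(c_mc_{m+2}/c_{m+1}^2)^k$ is bounded over $k\in\mathbb Z$. Hence $c_m(T)=c_p(T)\chi(T)^{m-p}$, where $\chi=c_{p+1}/c_p$ is a homomorphism. A translation is conjugate to its square by a dilation, so $\chi=1$ on translations.

**Step 2: invariance of the pair.** Consider any finite set on which $\mathcal V$ has rank $p$. By step 1, the pairs $(L(T\cdot,T\cdot);\mathcal V\circ T)$ and $(\chi(T)L;\mathcal V)$ define the same DPP on it. Their marginal kernels are conjugate by signs (lemma 1.4), and a marginal kernel determines $\mathbf\Pi$ and $\tilde{\mathbf L}$.

By compactness of $\{\pm1\}^{\mathbb R^d}$, there is a single sign function $s$ such that

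$$\mathcal V\circ T=s\mathcal V,\qquad\mathcal E(T_*\alpha)=\chi(T)\,\mathcal E(s\alpha)\quad\text{for }\alpha\in(\mathcal V\circ T)^\perp.$$

If $p\ge1$, translation invariance of the weights shows that at each $x$ some $u\in\mathcal V$ is nonzero. Since $su$ is continuous, $s$ is continuous at $x$. If $p=0$, then likewise $L(x,x)>0$, and $s(x)s(y)L(x,y)$ is continuous, with the same conclusion. So $s$ is constant, and it drops out.

A finite-dimensional translation-invariant space of continuous functions consists of exponential polynomials [1]. Here the finite set of exponents is stable under positive dilations, so no nonzero exponent occurs. This proves part 1. Let $k\ge1$ exceed all degrees in $\mathcal V$.

**Step 3: the spectral measure.** Let $\mathcal H$ be the Hilbert space obtained from $(\mathcal V^\perp,\mathcal E)$. Translations act on it isometrically and strongly continuously. By Bochner's theorem, $t\mapsto\langle\alpha,\delta_t*\alpha\rangle$ is the Fourier transform of a measure $\nu_\alpha$ of mass $\mathcal E(\alpha)$. Expanding a convolution gives

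$$|\hat\alpha'|^2\nu_\alpha=\nu_{\alpha*\alpha'}=|\hat\alpha|^2\nu_{\alpha'}.$$

Take $\alpha'=(\delta_t-\delta_0)^{*k}\in\mathcal V^\perp$ and integrate over $\|t\|\le1$. We get $b\,\nu_\alpha=|\hat\alpha|^2\bar\nu$, where $\bar\nu$ is a finite measure and

$$b(\xi)=\int_{\|t\|\le1}|e^{it\cdot\xi}-1|^{2k}\,dt.$$

The function $b$ is bounded away from zero outside each neighbourhood of $0$. Setting $\nu=\bar\nu/b$ off the origin and $\mathcal E_0(\alpha)=\nu_\alpha(\{0\})$ gives the decomposition in part 2.

For linear $T\in\Gamma$, uniqueness in Bochner's theorem gives $\nu_{T_*\alpha}(A)=\chi(T)\nu_\alpha(T^\top A)$. Since $\widehat{T_*\alpha}=\hat\alpha\circ T^\top$, and the functions $\hat\alpha$ have no common zero off the origin, part 3 follows.

**Step 4: the atom at zero.** By the mean ergodic theorem, $\mathcal E_0(\alpha)=\|P_0\alpha\|^2$, where $P_0$ projects on the translation-invariant vectors of $\mathcal H$. Let $e$ be such a vector. Choose points $x_1,\dots,x_p$ with a Lagrange basis $\ell_1,\dots,\ell_p$ in $\mathcal V$, and set

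$$u(x)=\Big\langle e,\ \delta_x-\sum_j\ell_j(x)\delta_{x_j}\Big\rangle.$$

Then $u$ is continuous, and $\langle e,\alpha\rangle=\sum_x\alpha_xu(x)$ on $\mathcal V^\perp$. Invariance of $e$ makes all differences of order $k+1$ of $u$ vanish, so $u$ is a polynomial of degree at most $k$.

Hence $P_0\alpha$ depends linearly on the moments of $\alpha$ of order at most $k$. If $\nu$ were zero, $\mathcal E$ would have finite rank, which contradicts unboundedness by theorem 1.2(2). ∎

## References

[1] P. M. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15 (1964).

[2] S. Barthelmé, N. Tremblay, K. Usevich and P.-O. Amblard. Determinantal point processes in the flat limit. arXiv:2107.07213.

[3] A. Borodin. Loop-free Markov chains as determinantal point processes. *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).

[4] A. Brunel and L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory* 7 (1974).

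[5] R. L. Dobrushin. Gaussian and their subordinated self-similar random generalized fields. *Ann. Probab.* 7 (1979).

[6] S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. *WWW* (2009).

[7] H. Hino and K. Yano. From DPPs to k-DPPs: identifiability analysis via spectral decomposition. arXiv:2605.25526.

[8] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surv.* 3 (2006).

[9] J. Kleinberg. An impossibility theorem for clustering. *NIPS* (2002).

[10] A. Kulesza. *Learning with Determinantal Point Processes.* PhD thesis, University of Pennsylvania (2012).

[11] C. J. Lennard, A. M. Tonge and A. Weston. Generalized roundness and negative type. *Michigan Math. J.* 44 (1997).

[12] R. D. Luce. *Individual Choice Behavior.* Wiley (1959).

[13] G. Matheron. The intrinsic random functions and their applications. *Adv. Appl. Probab.* 5 (1973).

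[14] M. Mironov and L. Prokhorenkova. Measuring diversity: axioms and challenges. *ICML* (2025). arXiv:2410.14556.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44 (1938).

[16] N. Tremblay, S. Barthelmé, K. Usevich and P.-O. Amblard. Extended L-ensembles: a new representation for Determinantal Point Processes. arXiv:2107.06345.

[17] H. Wendland. *Scattered Data Approximation.* Cambridge University Press (2004).

[18] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109 (1963).
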